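# The Complexity of Equivalences of Bounded Security Protocols for Fixed Constructor-Destructor Subterm Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy properties of cryptographic protocols are commonly stated as equivalences in the applied pi calculus. Cheval, Kremer and Rakotonirina proved that trace equivalence and labelled (bi)similarity are coNEXP complete for bounded processes and constructor-destructor subterm convergent theories. Their lower bound uses one particular theory. We study the same problems for each fixed theory of this class.

For simulation, similarity and bisimilarity we obtain a complete dichotomy. These problems are PSPACE complete if the signature has no constructor or a single unary one, and coNEXP complete otherwise, whatever the rewrite rules.

For trace equivalence we bound the size of a smallest attack in terms of a growth function of the theory, its *width*. The problem is $\Pi_2$ complete when the width is polynomial, which covers the usual encryption, signature and hash primitives in the absence of pairs. It is coNEXP complete with pairs alone, when else branches are allowed. Finally, unless $\Pi_2=\mathrm{coNEXP}$, some theory gives trace equivalence an intermediate complexity, and it is undecidable which theories make it coNEXP hard.

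## 1 Introduction

In the symbolic analysis of security protocols, anonymity, unlinkability and ballot privacy are expressed as equivalences between processes of the applied pi calculus [ABF18]. The cryptographic primitives are described by a *theory*, that is, a signature together with a rewrite system.

For a bounded number of sessions, the reference result is due to Cheval, Kremer and Rakotonirina [CKR24]. They prove that trace equivalence, trace inclusion, simulation, similarity and bisimilarity are coNEXP complete for constructor-destructor subterm convergent theories. Without function symbols, the first two problems are complete for $\Pi_2$, the second level of the polynomial hierarchy, and the other three are PSPACE complete.

This settles the worst case over the class, and one best case. A given protocol, however, uses a given set of primitives, and [CKR24, Section 2.4] observes that the complexity can depend on that set. We study this dependence. Throughout the article, all processes are bounded and all theories are constructor-destructor and subterm convergent.

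### Contributions

**A dichotomy for simulations.** We determine the complexity of simulation, similarity and bisimilarity for *every* theory (Theorem 3.1). Only the arities of the constructors matter. One binary hash function, or two unary ones, already give coNEXP hardness, without any rewrite rule or else branch. With a single unary constructor the problems are in PSPACE, whatever the destructors.

**Attack size for trace equivalence.** The width $w(n)$ of a theory bounds the number of positions of a message that can be reached with $n$ destructor applications. We prove that inequivalent processes of size $n$ have an attack of DAG size $O(n^2w(n))$ (Theorem 3.4). For theories of polynomial width, this lowers the upper bound from coNEXP to $\Pi_2$, with no further restriction on processes. Pairs alone, on the other hand, give coNEXP hardness when else branches are allowed. This yields a dichotomy for a syntactic class containing the standard primitives (Corollary 3.5).

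**Limits of the classification.** Unless $\Pi_2=\mathrm{coNEXP}$, the latter dichotomy does not extend to all theories, and no algorithm recognises the hard ones (Theorem 3.7).

| Primitives | Trace equivalence | (Bi)similarity |
|---|---|---|
| none [CKR24] | $\Pi_2$ | PSPACE |
| one unary constructor, any rules | $\Pi_2$ | PSPACE |
| two or more constructors, all unary, any rules | $\Pi_2$ | coNEXP |
| one binary hash | $\Pi_2$ | coNEXP |
| standard encryption or signatures, with or without hashes, no pairs | $\Pi_2$ | coNEXP |
| pairs, alone or with other primitives | coNEXP | coNEXP |

*Table 1. Complexity for fixed theories. Each entry is a completeness result.*

### Related Work

The closest works are [CKR24] and the survey [CKR20]. The survey also gives coNEXP hardness for symmetric encryption together with pairs, using else branches. We take the general coNEXP upper bound from [CKR24], as well as the ideas of reducing from succinct satisfiability, storing a valuation in a binary tree, and computing over private channels. Other upper bounds below coNEXP come from restricting the processes [B05, CR12, CCD13]. Static equivalence is polynomial for every fixed subterm convergent theory [AC06].

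Shrinking a minimal attack by erasing a subterm that is never inspected goes back to Rusinowitch and Turuani [RT03]. The additional difficulty here is that one attack must defeat exponentially many runs, each with its own frame.

Our reductions for simulations combine Defender's forcing [JS08] with the midpoint recursion of Savitch [S70]. The PSPACE bound uses the truncated-distance technique known from first-order theories of successor [FR79]. Similar classifications by signature exist for nonrecursive logic programs [VV98]. The intermediate theory is obtained by Ladner's delayed diagonalisation [L75].

### Article Outline

Section 2 recalls the model and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 constructs a theory of intermediate complexity. Two lemmas on static equivalence are proved in Appendix A.

## 2 Model

We use the model of [CKR24]. For convenience, we record the values of variables in an assignment instead of substituting them into processes.

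### 2.1 Messages and cryptography

A signature has an infinite set $\mathcal F_0$ of public constants, including $0$, $1$ and $\mathsf{ch}$. It also has finite sets $\mathcal F_c$ of constructors and $\mathcal F_d$ of destructors, all of positive arity. *Names* represent private values. A *constructor term* is built from constructors, constants, names and variables. A *message* is a ground constructor term. The *children* of a term are its immediate subterms.

A *theory* is a signature with a finite convergent rewrite system $\mathcal R$ whose rules have the form
$$g(\ell_1,\dots,\ell_k)\to r .$$
Here $g\in\mathcal F_d$, the terms $\ell_i$ and $r$ are constructor terms without names, and $r$ is ground or a subterm of some $\ell_i$. We call the subterms of the $\ell_i$ and of $r$ *patterns*. We write $G$ for the set of ground patterns and $D\ge1$ for a bound on the depth of patterns.

Each destructor defines a partial function on messages. Terms are evaluated bottom-up, and evaluation fails if any destructor fails. We often use the following *instantiation property*: if a constant $c$ does not occur in $\mathcal R$, then replacing $c$ by a message commutes with every successful application of a function symbol.

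A *frame* $\Phi$ maps axioms $\mathsf{ax}_1,\dots,\mathsf{ax}_k$ to messages, and $\Phi_i$ is its restriction to the first $i$ axioms. A *recipe* is a term over function symbols, constants and axioms. The set of values of recipes in $\Phi$ is $\mathrm{Ded}(\Phi)$.

### 2.2 Protocols

Bounded processes are given by
$$P,Q::=0\ \big|\ (P\mid Q)\ \big|\ \mathsf{if}\ u=v\ \mathsf{then}\ P\ \mathsf{else}\ Q\ \big|\ \overline u\langle v\rangle.P\ \big|\ u(x).P .$$
A process is *positive* if all its else branches are $0$. Bound variables are assumed pairwise distinct.

A *configuration* consists of a multiset of subprocesses, an assignment $\sigma$ of messages to the variables bound so far, and a frame. The assignment and the frame are initially empty. There are three kinds of silent transitions:

- A parallel composition is split.
- A conditional takes its first branch if both terms evaluate to the same message, and its second branch otherwise.
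- An output and an input whose channels have the same value communicate, provided the output term evaluates.

A visible input $\xi(\zeta)$ binds the input variable to the value of the recipe $\zeta$. A visible output $\overline\xi\langle\mathsf{ax}_i\rangle$ appends the value of the output term to the frame. In both cases the recipe $\xi$ must evaluate to the channel, and all evaluations must succeed.

A *run* is a sequence of transitions from the initial configuration. Its *trace* is its sequence of visible actions.

### 2.3 Security properties

A *test* $\xi=\zeta$ holds in a frame if both recipes evaluate to the same message. Two frames of the same length are *statically equivalent*, written $\Phi\sim\Psi$, if they satisfy the same tests.

A *morphism* from $\Phi$ to $\Psi$ is a map on $\mathrm{Ded}(\Phi)$ that fixes constants, sends $\Phi(\mathsf{ax}_i)$ to $\Psi(\mathsf{ax}_i)$, and commutes with successful applications of function symbols. A morphism exists exactly when every test that holds in $\Phi$ holds in $\Psi$. If $\Phi\sim\Psi$, it is a bijection onto $\mathrm{Ded}(\Psi)$. When comparing frames we may ignore recipes and messages containing any of finitely many fresh constants, since these can be renamed in a test.

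An *attack* on $P\sqsubseteq_tQ$ is a run of $P$, with trace $\mathsf{tr}$ and final frame $\Phi$, such that no run of $Q$ with trace $\mathsf{tr}$ ends in a frame statically equivalent to $\Phi$. Trace inclusion $P\sqsubseteq_tQ$ holds if there is no attack. Trace equivalence is inclusion in both directions.

A *simulation* relates only configurations with statically equivalent frames. Each transition of the left configuration must be matched on the right, up to silent transitions, with related results. The largest simulation is $\sqsubseteq_s$. Similarity is $\sqsubseteq_s\cap\sqsupseteq_s$, and bisimilarity $\approx_b$ is the largest symmetric simulation.

### 2.4 Complexity and decision problems

For a fixed theory, the problems TraceIncl, TraceEq, Simulation, Similarity and Bisimilarity ask whether two closed processes $P,Q$ are in the corresponding relation. We write $n$ for the total number of operators and distinct subterms of $P$ and $Q$, counting bound variables as subterms. Constants hidden in $O(\cdot)$ depend only on the theory. Reductions are polynomial-time many-one reductions.

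**Theorem 2.1 (general upper bound [CKR24]).** *The five problems are in coNEXP for bounded processes, even when the constructor-destructor subterm convergent theory is part of the input.*

We use SuccinctSAT in the following NEXP-complete form [P94, Chapter 20]. An instance is a circuit
$$\Gamma:\{0,1\}^m\times\{0,1\}^2\to\{0,1\}^m\times\{0,1\},$$
where $\Gamma(z,k)$ describes literal $k$ of clause $z$. It is *satisfiable* if there is $F:\{0,1\}^m\to\{0,1\}$ such that, for every $z$, some $(p,b)=\Gamma(z,k)$ satisfies $F(p)=b$. Clauses with three literals are padded by repeating one.

The next lemma is essentially due to [AC06]. Appendix A.1 proves it for the present semantics, in which failures are observable.

**Lemma 2.2 (static equivalence).** *For a fixed theory, static equivalence is decidable in time polynomial in the DAG size of the frames. In the same time one can list the deducible subterms of a frame, with a recipe for each.*

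## 3 Classification of theories

**Theorem 3.1 (dichotomy for simulations).** *Fix a constructor-destructor subterm convergent theory. For bounded processes, Simulation, Similarity and Bisimilarity are*

1. *PSPACE complete if $\mathcal F_c$ is empty or consists of one unary symbol;*
2. *coNEXP complete otherwise.*

*Both lower bounds hold for positive processes without destructors.*

For trace equivalence the rules matter. A *path* is a word over letters $(f,i)$, where $f$ is a constructor and $i$ is one of its argument indices. Each position of a constructor term determines a path.

**Definition 3.2 (width).** For messages $t,t'$ and a nonempty path $\pi$, write $t\rhd_\pi t'$ if there are a rule $g(\ell_1,\dots,\ell_k)\to r$ with $r$ not ground, a subterm $s$ of some $\ell_i$, and a substitution $\gamma$, such that $r$ occurs in $s$ at path $\pi$, $t=s\gamma$ and $t'=r\gamma$.

A path is *$n$-readable* if it equals $\pi_1\cdots\pi_j$ for a chain $t_0\rhd_{\pi_1}\cdots\rhd_{\pi_j}t_j$ with $0\le j\le n$. The *width* $w(n)$ is the maximum number of positions with an $n$-readable path in a single constructor term.

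**Definition 3.3 (random access).** A theory has *random access* if, given $m\ge1$ in unary, one can compute in polynomial time name-free terms $\mathsf{get}_i^b(x)$, for $1\le i\le m$ and $b\in\{0,1\}$, with the following property. For every $F:\{0,1\}^m\to\{0,1\}$ there is a name-free message $t$ such that, for all $p$,
$$\mathsf{get}_m^{p_m}(\cdots\mathsf{get}_1^{p_1}(t)\cdots)\ \text{ evaluates to }\ F(p).$$

Pairs give random access: use the two projections and a complete binary tree.

**Theorem 3.4 (complexity of trace equivalence).** *Fix a constructor-destructor subterm convergent theory of width $w$. Consider bounded processes, with else branches allowed.*

1. *If $P\not\sqsubseteq_tQ$, there is an attack whose recipes have $O(n^2w(n))$ distinct subterms.*
2. *If $w$ is polynomially bounded, TraceIncl and TraceEq are $\Pi_2$ complete.*
3. *If the theory has random access, they are coNEXP complete.*

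Standard primitives have a simple shape. In a *container theory*, each constructor $f$ has one *format* $f(t_1,\dots,t_k)$, and some of the $t_i$ are variables designated as *payloads*. Every rule with a non-ground right side has the form
$$g(f(t_1,\dots,t_k),s_1,\dots,s_j)\to t_i ,$$
where the first argument is a format, $t_i$ is a payload, and each payload of $f$ occurs exactly once on the left. Every payload is returned by some rule.

**Corollary 3.5 (dichotomy for container theories).** *For a container theory, TraceIncl and TraceEq are coNEXP complete if some constructor has at least two payloads, and $\Pi_2$ complete otherwise.*

*Proof.* Given two payloads of one constructor, set all other variables of the format and of the two corresponding rules to $0$. This defines a pairing with both projections, hence random access. If each constructor has at most one payload, the readable positions of a term lie on one branch, and $w(n)\le n+1$. ∎

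**Example 3.6.** The rules
$$\mathsf{sdec}(\mathsf{senc}(x,y,z),z)\to x,\qquad \mathsf{adec}(\mathsf{aenc}(x,y,\mathsf{pk}(z)),z)\to x,$$
$$\mathsf{verify}(\mathsf{sign}(x,y,z),\mathsf{vpk}(z))\to x$$
form a container theory with at most one payload per constructor. This remains true if we add hashes and rules with ground results.

Adding $\mathsf{get\_key}(\mathsf{aenc}(x,y,\mathsf{pk}(z)))\to\mathsf{pk}(z)$ leaves the class. However, nothing can be read below $\mathsf{pk}$, so $w(n)\le2n+1$ and Theorem 3.4 still applies. Any theory whose constructors are all unary has $w(n)\le Dn+1$.

**Theorem 3.7 (no general dichotomy for traces).** *Assume $\Pi_2\ne\mathrm{coNEXP}$. There is a constructor-destructor subterm convergent theory for which TraceEq is neither in $\Pi_2$ nor coNEXP hard. Moreover, given a theory of this class, it is undecidable whether its TraceEq problem is in $\Pi_2$, and undecidable whether it is coNEXP hard.*

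## 4 Complexity upper bounds

### 4.1 Bounding the size of attacks on trace inclusion

Assume $P\not\sqsubseteq_tQ$. The *nodes* of a trace are the distinct subterms of its recipes. A node is a constant, a *constructor node*, or a *handle*, meaning an axiom or a destructor application. Fix an attack $\rho_0$, with trace $\mathsf{tr}$ and final frame $\Phi$, that has the fewest non-constant nodes.

We show that every constructor node is inspected somewhere, since otherwise it could be erased. We then count the inspected nodes without counting the runs that inspect them.

#### Origin of messages

A run of $P$ or $Q$ is *tracked* if its trace is a prefix of $\mathsf{tr}$, and each of its visible actions starts from a frame statically equivalent to the corresponding prefix of $\Phi$. In particular $\rho_0$ is tracked. The *nodes of* a tracked run $\rho$ are the nodes of its trace, together with all constant nodes of $\mathsf{tr}$. We write $\nu^\rho$ for the value of the node $\nu$ in $\rho$.

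**Lemma 4.1 (distinct values).** *Distinct nodes of a tracked run have distinct values.*

*Proof.* By static equivalence it suffices to consider $\rho_0$. Order the nodes with constants first, then by the first action in which they occur, with subterms before the terms containing them.

Suppose two nodes have the same value. Replace the later one by the earlier one throughout $\mathsf{tr}$. This reduces the number of non-constant nodes, and the new recipes use only available axioms. They have the same values as the old ones in $\Phi$, and hence in every frame equivalent to $\Phi$. So we still have an attack, contradicting minimality. ∎

Let $V(\rho)$ consist of $G$ and the values of all subterms of the initial process that evaluate under the final assignment of $\rho$. This set has $O(n)$ elements, grows along the run, and contains the frame entries. An element of $V(\rho)$ is *assembled* if all its children belong to $V(\rho)$.

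A node is *readable* if it is reached from the root of a recipe of $\mathsf{tr}$, through constructor nodes, along an $n$-readable path. There are at most $2n$ recipes, hence at most $2n\,w(n)$ readable nodes.

**Lemma 4.2 (origin of messages).** *Let $\rho$ be tracked.*

1. *Every element of $V(\rho)$ is assembled or is the value of a readable node of $\rho$.*
2. *The value of every handle of $\rho$ is an assembled element of $V(\rho)$.*
3. *The union of $V(\rho)$ and the node values of $\rho$ is closed under subterms.*

*Proof.* Item 3 follows from items 1 and 2. We prove these by replaying $\rho$. Start with $V=G$ and the constant nodes. Add nodes and process subterms one at a time, in chronological order and children first.

We strengthen item 1 as follows. The path to the readable node is witnessed by a $\rhd$-chain ending in the value of that node. The length of this chain is at most the number of process destructors evaluated so far.

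▷ *A new handle.* Its value is a frame entry, a subterm of an earlier node value, or an element of $G$. By Lemma 4.1 it is not an earlier node value. Items 3 and 1 then show that it is in $V$ and assembled.

▷ *A new constructor node.* There is nothing to check.

▷ *A process subterm not headed by a destructor.* A name, a constant or a constructor application has an assembled value. A variable receives either an element of $V$ or the value of a whole recipe, for which the empty chain suffices.

▷ *A process destructor, with result $r\gamma\notin V$.* Then $r$ is not ground and occurs in some $\ell_i$, and $\ell_i\gamma\in V$. Let $s$ be the last pattern on the way from $\ell_i$ to $r$ such that $s\gamma\in V$. The term $s\gamma$ is not assembled, so it is the value of a node as in item 1. Neither $s\gamma$ nor any later term on the way to $r\gamma$ is the value of a handle, by item 2. We can therefore follow the path through constructor nodes to a node with value $r\gamma$. The step $s\gamma\rhd r\gamma$ extends the chain by one. ∎

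#### Erasing a node

A constructor node $\nu$ is *touched* if one of the following holds:

- **(T1)** For some tracked run $\rho$ having $\nu$ as a node, $\nu^\rho$ occurs at depth at most $D$ in an element of $V(\rho)$.
- **(T2)** In $\rho_0$, the value of $\nu$ occurs at depth at most $D$ in the value of an argument of a destructor node.

Fix a fresh constant $c$. For a message $u$ without $c$, let $\delta_u$ replace every occurrence of $u$ by $c$, and let $\iota_u$ replace $c$ by $u$. These maps are inverse bijections between messages without $c$ and messages without $u$. For every pattern $s$,
$$\delta_u(s\gamma)=s(\delta_u\gamma)\quad\text{if $u$ does not occur in $s\gamma$ at a non-variable position of $s$.}\tag{1}$$
Here $\delta_u\gamma$ maps $x$ to $\delta_u(x\gamma)$.

Say that $u$ is *erasable* from a frame $\Theta$ if there is a set $V$ of messages such that:

- $u$ does not occur at depth at most $D$ in any element of $V$;
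- for each $i$, every subterm of $\Theta(\mathsf{ax}_i)$ lies in $V\cup\mathrm{Ded}(\Theta_{i-1})$.

The next lemma explains why the attacker's distinguishing tests do not appear in the definition of touched nodes. It is proved in Appendix A.2.

**Lemma 4.3 (erasure preserves distinguishability).** *Let $\Theta,\Psi$ be frames of the same length. Let $\nu$ be a recipe over the first $j$ axioms, headed by a constructor, with value $u$ in $\Theta$ and value $v$ in $\Psi$. Let $c$ occur in none of $\Theta,\Psi,\nu,\mathcal R$. Assume that $u$ is erasable from $\Theta$ and does not occur in $\Theta_j$, and likewise for $v$ and $\Psi$. Then $\delta_u\Theta\sim\delta_v\Psi$ implies $\Theta\sim\Psi$.*

**Proposition 4.4 (minimal attacks).** *Every constructor node of $\mathsf{tr}$ is touched.*

*Proof.* Suppose that $\nu$ is not touched. Let $\mathsf{tr}'$ be obtained by replacing $\nu$ with $c$. It has fewer non-constant nodes, so it suffices to show that it is the trace of an attack.

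Consider a tracked run $\rho$ having $\nu$ as a node, and put $v=\nu^\rho$. We need three observations.

(a) *Before the first action containing $\nu$, the message $v$ does not occur in the assignment or the frame.* Indeed, $v\notin V(\rho)$ because (T1) fails, and $v$ is not the value of another node. Apply Lemma 4.2(3) to that prefix of the run.

(b) *The message $v$ is erasable from every frame of $\rho$.* Take $V=V(\rho)$, and apply Lemma 4.2(3) just before each output.

(c) *Let $\sigma$ be an assignment reached in $\rho$. A process subterm evaluates under $\sigma$ exactly when it evaluates under $\delta_v\sigma$, and the two values correspond under $\delta_v$.* The forward direction follows by induction on the subterm, from the failure of (T1) and equation (1). The converse follows by applying $\iota_v$.

Since $\delta_v$ is injective on messages without $c$, (c) shows that a configuration and its image have corresponding silent transitions, including those into else branches.

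▷ *The run of $P$.* Put $u=\nu^{\rho_0}$. Each node $\mu$, after replacement of $\nu$ by $c$, evaluates in $\delta_u\Phi$ to $\delta_u(\mu^{\rho_0})$. This follows by induction on $\mu$. For constructor nodes other than $\nu$, use Lemma 4.1. For destructor nodes, use (1), the failure of (T2), and $u\notin G$. Together with (c), this gives a run of $P$ with trace $\mathsf{tr}'$ and final frame $\delta_u\Phi$.

▷ *The runs of $Q$.* Suppose that a run $\rho'$ of $Q$ has trace $\mathsf{tr}'$ and a final frame equivalent to $\delta_u\Phi$. We lift it, step by step, to a tracked run $\rho$ with trace $\mathsf{tr}$. We maintain two properties:

- every frame of $\rho$ is equivalent to the corresponding prefix of $\Phi$;
- once $\nu$ has a value $v$, the configuration of $\rho'$ is the image under $\delta_v$ of that of $\rho$.

Before the first action containing $\nu$, the two runs coincide, and the first property follows from (a) for $\rho_0$. Later silent transitions lift by (c).

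Now consider that first action or a later visible action. The current frame of $\rho$ is equivalent to a prefix of $\Phi$, so the original recipes evaluate in it, and $\nu$ has a value $v$. Applying $\iota_v$ to the evaluations in $\rho'$ shows that the original action is enabled. The extended run is tracked. By (a), the second property holds just before this action even if it is the first one containing $\nu$.

Suppose the action is an input. No node of $\mathsf{tr}'$ evaluated so far has a value containing $v$ in $\rho'$. Indeed, constants and frame entries do not contain $v$, and destructors return subterms of their arguments or elements of $G$. A constructor node with value $v$ would give, through $\iota_v$, a node of $\rho$ other than $\nu$ with value $v$, contrary to Lemma 4.1. The input value $t'$ therefore satisfies $t'=\delta_v(\iota_vt')$, where $\iota_vt'$ is the input value in $\rho$.

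Suppose the action is an output. The new frame entries correspond by (c). By (a) and (b), Lemma 4.3 applies to the new frame of $\rho$ and the corresponding prefix of $\Phi$. Hence they are equivalent.

The completed run $\rho$ contradicts the fact that $\rho_0$ is an attack. ∎

#### Counting the nodes

*Proof of Theorem 3.4(1).* By Lemmas 4.1 and 4.2(2), there are $O(n)$ handles. Hence $O(n)$ nodes satisfy (T2). Let $W$ consist of the handles, the nodes satisfying (T2), and all nodes at distance at most $D$ below a readable node. Then $|W|=O(n\,w(n))$, and $W$ contains the root of every recipe.

Let $\nu\notin W$ be a constructor node. By Proposition 4.4 it satisfies (T1) for some run $\rho$. On the path of length at most $D$ leading to $\nu^\rho$, let $t$ be the last element of $V(\rho)$.

If $t\ne\nu^\rho$, then $t$ is not assembled, so it is the value of a readable node of $\rho$. As in Lemma 4.2, the path continues through constructor nodes. It ends at $\nu$ by Lemma 4.1, which contradicts $\nu\notin W$.

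Thus $\nu^\rho\in V(\rho)$. Since $\nu$ is not readable, $\nu^\rho$ is assembled, and the children of $\nu$ also have values in $V(\rho)$. This last argument applies again, with the same run $\rho$, to each child that is a constructor node outside $W$. So all nodes reachable from $\nu$ without entering $W$ have values in $V(\rho)$. These values are distinct, so there are $O(n)$ such nodes.

Every node outside $W$ is reachable, without entering $W$, from a child of a node of $W$. The total number of nodes is therefore $O(n|W|)=O(n^2w(n))$. ∎

*Upper bound in Theorem 3.4(2).* To refute inclusion, guess a trace of polynomial DAG size and at most $n$ transitions of $P$ executing it. Then check, for every sequence of at most $n$ transitions of $Q$, that it does not execute this trace or ends in an inequivalent frame. All values have polynomial DAG size, so each check is polynomial by Lemma 2.2. Thus inclusion is in $\Pi_2$, and so is equivalence. ∎

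### 4.2 Simulations with at most one unary constructor

Assume $\mathcal F_c=\{\mathsf s\}$. Every message is $\mathsf s^h(a)$, where the *atom* $a$ is a name or constant and $h$ is the *height*. We show that exponential heights suffice in the bisimulation game. If $\mathcal F_c$ is empty, all heights are zero and the final algorithm applies directly.

For tuples of messages of the same length, write $\bar t\equiv_d\bar t'$ if corresponding atoms agree, and each height difference between two coordinates is equal in both tuples, greater than $d$ in both, or less than $-d$ in both. We always include an extra coordinate of height $0$. Two extension properties hold.

- **(E1)** Suppose $\bar t\equiv_{d+e}\bar t'$. Append to both tuples a message with the same atom, at the same height offset from the same coordinate. If the offset has absolute value at most $e$, the results are related by $\equiv_d$.
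- **(E2)** Suppose $\bar t\equiv_{2d+1}\bar t'$. For every $u$ there is $u'$ with $(\bar t,u)\equiv_d(\bar t',u')$. Its height exceeds the maximum height in $\bar t'$ by at most $d+1$.

Property (E1) is immediate. For (E2), if the height of $u$ is within $d$ of a coordinate, copy that offset. Otherwise take the highest coordinate below $u$, and place $u'$ exactly $d+1$ above its counterpart. The gap to the next higher coordinate, if there is one, is at least $2d+2$ in both tuples.

Call a frame *low* if each name occurring in it occurs in an entry of height at most $n$. Every reachable frame is low. Indeed, until a name $a$ is output, no public input contains it. The values with atom $a$ computed by the process up to that point form a subterm-closed set of at most $n$ messages.

**Lemma 4.5 (low frames).** *Let $\Phi,\Psi$ be low and $(\Phi,\Psi)\equiv_n(\Phi',\Psi')$. Then $\mathrm{Ded}(\Phi)=\mathrm{Ded}(\Phi')$ and $\mathrm{Ded}(\Psi)=\mathrm{Ded}(\Psi')$. Moreover, $\Phi\sim\Psi$ if and only if $\Phi'\sim\Psi'$. In that case both equivalences have the same morphism $\theta$, of the form*
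$$\theta(\mathsf s^h(a))=\mathsf s^{h+e_a}(a'),\qquad |e_a|\le n,$$
*where $a'$ and $e_a$ depend only on $a$.*

*Proof.* The entries of height at most $n$ are unchanged. Together with the constants they generate all other entries. This gives the equalities of deducible sets.

For each atom $a$, the deducible heights form either the empty set or an interval $[m_a,\infty)$ with $m_a\le n$. A bijective morphism commutes with $\mathsf s$, so it sends each $\mathsf s^{m_a}(a)$ to a message of the same kind for the other frame. This gives the form of $\theta$.

Each equation $\theta(\Phi(\mathsf{ax}_i))=\Psi(\mathsf{ax}_i)$ is thus a condition on atoms and on a height difference of at most $n$. It also holds for the primed frames. The converse is symmetric. ∎

A *position* of the bisimulation game is a pair of configurations reachable from $P$ and $Q$. The attacker wins if the frames are inequivalent, or if some transition has only answers leading to winning positions. For simulation, the attacker moves only on the left. Between equivalent frames, a recipe matters only through its two values $u$ and $\theta(u)$.

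The *rank* of a position is its number of remaining non-null operators. It is at most $n$ and decreases at every transition. Two positions are *$d$-close* if they have the same subprocesses and the same assignment and frame domains, and their tuples of assigned values and frame entries are related by $\equiv_d$. Put
$$e=n^2D+2n,\qquad d_0=n+D,\qquad d_{r+1}=2(d_r+e)+1 .$$

**Lemma 4.6 (bounded inputs).** *Two $d_r$-close positions of rank at most $r$ have the same winner. A winning input can always be chosen with height at most $d_n$ above the maximum height in the current position.*

*Proof.* We use induction on $r$. Static equivalence agrees in the two positions by Lemma 4.5, which settles rank $0$.

At rank $r+1$, copy a winning transition from the first position to the second. If it inputs $u$, use (E2) to choose $u'$ so that the extended tuples are related by $\equiv_{d_r+e}$. Either $u'=u$, or both have the same atom and height greater than $n$. Hence $u'$ is deducible.

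The success of a function application depends only on atoms and height differences up to $D$. Its result has offset at most $D$ from an argument or from height $0$. A round contains at most $n$ transitions, each evaluating at most $n$ subterms. It also transports at most two messages, the channel and the input, by $\theta$ or $\theta^{-1}$.

By (E1), all these operations together cost at most $e$ in precision. Thus evaluations, equality tests and deducibility of channels agree in the two positions. The defender's answers correspond and lead to $d_r$-close positions, so the copied transition wins.

The second claim follows by taking the two positions equal and using the height bound in (E2). ∎

*Upper bound in Theorem 3.1(1).* Play the game with inputs bounded as in Lemma 4.6. There are at most $n$ rounds, and all heights have polynomially many bits. The atom of an input can be taken from $P$, $Q$, $\mathcal R$ or the current position, or be one fresh constant.

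To compare two frames, shrink every gap greater than $n$ between consecutive heights, including $0$, to $n+1$. The resulting frames have polynomial size. By Lemmas 4.5 and 2.2, we can then compute static equivalence, the numbers $m_a$ and the morphism $\theta$ in polynomial time. The game is thus decided in alternating polynomial time, which equals PSPACE [CKS81]. ∎

## 5 Complexity lower bounds

### 5.1 Extensions of the calculus

We write our reductions as sequential *programs*. The table gives the translation of each instruction, where $P$ translates the rest of the program and $d$ is a fresh name.

| Instruction | Process |
|---|---|
| $\mathsf{in}(x)$ | $\mathsf{ch}(x).P$ |
| $\mathsf{out}$ | $\overline{\mathsf{ch}}\langle0\rangle.P$ |
| guard $[u=v]$ | $\mathsf{if}\ u=v\ \mathsf{then}\ P$ |
| $\mathsf{choose}(b)$ | $\overline d\langle0\rangle\mid\overline d\langle1\rangle\mid d(b).P$ |
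| selection $x\leftarrow(b\,?\,s:t)$ | $(\mathsf{if}\ b=1\ \mathsf{then}\ \overline d\langle s\rangle)\mid(\mathsf{if}\ b=0\ \mathsf{then}\ \overline d\langle t\rangle)\mid d(x).P$ |
| $x\leftarrow(u=v\,?\,s:t)$ | $(\mathsf{if}\ u=v\ \mathsf{then}\ \overline d\langle s\rangle\ \mathsf{else}\ \overline d\langle t\rangle)\mid d(x).P$ |

A program executes each instruction in one transition, which is silent except for $\mathsf{in}$ and $\mathsf{out}$. It blocks on a false guard, on a selector $b$ that is not a bit, or on a selected term that fails. Only the last instruction uses a non-null else branch.

A program is bisimilar to its translation. To see this, relate a program state to every configuration consisting of its current instruction, possibly partly unfolded, and the leftovers of earlier instructions. The names $d$ are never revealed or reused, so leftovers cannot communicate. Each transition of such a configuration either preserves the program state or executes the current instruction. Conversely, every transition of the program state remains available after further unfolding.

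Selections implement Boolean circuits, since $\neg a=(a\,?\,0:1)$ and $a\wedge b=(a\,?\,b:0)$. To *input a bit*, we follow $\mathsf{in}(b)$ by a selection on $b$.

All frame entries in our reductions equal $0$. Frames of equal length are therefore equal, and the attacker can send exactly the name-free messages.

### 5.2 Trace equivalence

*Lower bound in Theorem 3.4(2).* Consider a formula $\forall\bar x\,\exists\bar y\,\varphi$. Let $P$ input the bits $\bar x$ and execute $\mathsf{out}$. Let $Q$ input these bits in the same way, choose $\bar y$, and execute $\mathsf{out}$ under the guard that $\varphi$ is true. Then $Q\sqsubseteq_tP$ always holds, and $P\sqsubseteq_tQ$ holds exactly when the formula is true. ∎

*Proof of Theorem 3.4(3).* Given a message $x_0=x$ and bits $p$, execute the following instructions for $i=1,\dots,m$, with the first one repeated for $b=0,1$:
$$y_i^b\leftarrow\big(\mathsf{get}_i^b(x_{i-1})=\mathsf{get}_i^b(x_{i-1})\ ?\ \mathsf{get}_i^b(x_{i-1}):0\big),\qquad x_i\leftarrow(p_i\,?\,y_i^1:y_i^0).$$
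Put $F_x(p)=(x_m=1\,?\,1:0)$. This code never blocks, so every message $x$ defines a Boolean function $F_x$. By random access, every Boolean function arises from a name-free message.

Given $\Gamma$, let $P$ be $\mathsf{in}(x);\mathsf{out}$. Let $Q$ input $x$, choose $z$, and execute $\mathsf{out}$ under the guard that $F_x$ falsifies all four literals of clause $z$. Again $Q\sqsubseteq_tP$ always holds. The reverse inclusion holds exactly when every valuation falsifies a clause, that is, when $\Gamma$ is unsatisfiable. Theorem 2.1 gives the upper bound. ∎

### 5.3 Simulations

Without destructors, a process cannot read a valuation from a message. We will make the attacker read it, while the defender checks the answers.

A *game* is a sequence of inputs, selections, guards and instructions $\mathsf{pick}(b)$, using only name-free constructor terms. The attacker supplies a name-free message at each input, and the defender supplies a bit at each $\mathsf{pick}$. The attacker wins if the play reaches the end without blocking.

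**Lemma 5.1 (from games to processes).** *From a game one can construct, in polynomial time, positive processes $A,B$ without destructors such that:*

1. *if the attacker has a winning strategy, then $A\not\sqsubseteq_sB$;*
2. *otherwise $A\approx_bB$.*

*Proof.* We add a Boolean flag $e$, initially $1$ in $A$ and $0$ in $B$. Replace each $\mathsf{pick}(b)$ by
$$\mathsf{choose}(u);\quad e'\leftarrow e\wedge u;\quad\mathsf{choose}(z);\quad\mathsf{out};\quad\text{input the bit }b;\quad e''\leftarrow e'\vee(b\ne z),$$
with fresh variables, and use $e''$ as the flag from then on. At the end, append a guard that the flag is $1$, followed by $\mathsf{out}$.

Write $S(\kappa,e)$ for the program state at game position $\kappa$ with flag $e$. We use two consequences of the definitions.

(i) A state silently reachable from $Y$ is simulated by $Y$.

(ii) Suppose all transitions of $X$ are silent, some successor of $X$ is bisimilar to $Y$, and every successor is bisimilar to a state silently reachable from $Y$. Then $X\approx_bY$. In particular, deterministic silent steps preserve bisimilarity.

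We show by backward induction that $S(\kappa,1)\not\sqsubseteq_sS(\kappa,0)$ if the attacker wins from $\kappa$, and that $S(\kappa,1)\approx_bS(\kappa,0)$ otherwise.

▷ *End of the game.* The attacker has won, and only the state with flag $1$ can output.

▷ *Selection or guard.* Either both states are blocked and the attacker has lost, or both take a deterministic silent step to the next position.

▷ *Input.* If the attacker loses, every input leads to bisimilar states by induction. Otherwise, take a winning input leading to $\kappa'$. Every answer is silently reachable from $S(\kappa',0)$. By (i) and induction, no answer simulates $S(\kappa',1)$.

▷ *Pick, with the attacker winning.* From $S(\kappa,1)$, choose $u=1$ and proceed through the output. Every answer from $S(\kappa,0)$ stops at the input of $b$, with $e'=0$ and some bit $z$ already chosen. Now input that bit. Up to deterministic steps, this gives $S(\kappa',1)$ and $S(\kappa',0)$, where $\kappa'$ is still winning for the attacker. We conclude as for inputs.

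▷ *Pick, with the attacker losing.* Let $z^*$ be a winning choice for the defender. Write $T(e')$ and $T(e',z)$ for the states before and after $\mathsf{choose}(z)$.

For both values of $z$ we have $T(1,z)\approx_bT(0,z^*)$. Indeed, after the output, the input $z^*$ leads to states that are bisimilar by induction. The other bit sets both flags to $1$, and any other message blocks both states.

By (ii), $T(1)\approx_bT(0,z^*)$ and $S(\kappa,0)\approx_bT(0)$. The two successors of $S(\kappa,1)$ are thus bisimilar to $T(0)$ and to its silent successor $T(0,z^*)$. Applying (ii) again gives $S(\kappa,1)\approx_bT(0)$. ∎

Bisimilarity implies similarity, which implies simulation. The lemma therefore reduces games to the complements of all three problems at once.

*Lower bound in Theorem 3.1(1).* A quantified Boolean formula is a game. The attacker inputs the existential bits, the defender picks the universal ones, and a final guard checks the matrix. As PSPACE is closed under complement, Lemma 5.1 gives the result. ∎

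*Proof of Theorem 3.1(2).* If some constructor $f$ has arity at least $2$, put $a_b(x)=f(x,b,0,\dots,0)$ for $b=0,1$. Otherwise let $a_0,a_1$ be two distinct unary constructors. For a binary word $\omega=\omega_1\cdots\omega_k$, write
$$a_\omega(x)=a_{\omega_1}(\cdots a_{\omega_k}(x)\cdots).$$
In both cases the map $\omega\mapsto a_\omega(0)$ is injective.

Given $\Gamma$, consider the following game of polynomial size.

1. The attacker inputs $U_0$. Put $V_0=0$.
2. The defender picks a clause $z$. The attacker inputs two bits $k$. Compute $(p,b)=\Gamma(z,k)$.
3. For $j=1,\dots,m$, the attacker inputs $W_j$, and then the defender picks $q_j$. Set
$$(U_j,V_j)=\begin{cases}(U_{j-1},W_j)&\text{if }q_j=0,\\(W_j,V_{j-1})&\text{if }q_j=1.\end{cases}$$
4. The attacker inputs a bit $\beta$. Guards check that $U_m=a_\beta(V_m)$, and that $q_1\cdots q_m=p$ implies $\beta=b$.

We claim that the attacker wins exactly when $\Gamma$ is satisfiable.

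Suppose $F$ satisfies $\Gamma$, and let $\omega$ be its truth table in lexicographic order. The attacker sends $U_0=a_\omega(0)$ and selects a true literal of clause $z$. The attacker then maintains $U_j=a_{\omega'}(V_j)$, where $\omega'$ is the block of $\omega$ whose addresses start with $q_1\cdots q_j$. To do so, it sends $W_{j+1}=a_{\omega''}(V_j)$, where $\omega''$ is the second half of $\omega'$. The final answer $\beta=F(q_1\cdots q_m)$ passes both guards.

Conversely, fix a winning strategy and a clause $z$. For every sequence of choices $q_1\cdots q_j$, we claim that $U_j=a_{\omega'}(V_j)$, where $\omega'$ lists the final answers $\beta$ for all completions of that sequence, in lexicographic order. For $j=m$ this is the first guard. For the backward step, $W_j$ is sent before $q_j$ is picked. The two choices of $q_j$ therefore give
$$U_{j-1}=a_{\omega^0}(W_j)\quad\text{and}\quad W_j=a_{\omega^1}(V_{j-1})$$
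for the same $W_j$, and these equations compose.

Thus $U_0=a_\omega(0)$, where $\omega$ lists all $2^m$ final answers. The message $U_0$ was sent before $z$ was picked, so by injectivity $\omega$ does not depend on $z$. Let $F$ be the function with truth table $\omega$. For each clause $z$, the play with $q_1\cdots q_m=p$ shows that $F(p)=b$. Hence $F$ satisfies $\Gamma$.

Lemma 5.1 gives coNEXP hardness, and Theorem 2.1 gives the upper bound. ∎

## 6 Theories of intermediate complexity

A rule can check that two nested nodes of a message carry successive configurations of a machine. We use this to let a computation control how often a readable tree branches.

**Lemma 6.1 (controlling the width).** *Let $C$ be a Turing machine without input that may print symbols. One can compute from $C$ a theory $\mathcal T_C$ with the following property. If $C$ prints only finitely many symbols, then $\mathcal T_C$ has random access when their number is even, and polynomial width when it is odd.*

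*Proof.* Represent configurations of a deterministic two-stack machine by terms $q(x_1,x_2)$, where stacks are words of unary constructors above $0$. Its transitions, which push, pop or test for emptiness, are pairs of constructor terms $\alpha\to\beta$.

Construct such a machine with a distinguished state $q_*$, whose only outgoing transition has left side $q_*(0,x_2)$. From this state the machine executes a *phase*:

1. It scans the second stack, and blocks unless that stack is $\mathsf s^T(0)$ with $T\ge1$.
2. It simulates the first $T$ steps of $C$.
3. It returns to $q_*$, for the first time, in configuration $q_*(0,\mathsf s^{T'}(0))$. Here $T'=T+1$ if $C$ printed an even number of symbols in these steps, and $T'=2T$ otherwise.

A completed phase takes at least $T$ steps and at most polynomially many in $T$.

Add ternary constructors $\mathsf{fork}$ and $\mathsf{step}$. Let $N_\alpha$ be $\mathsf{fork}$ if the state of $\alpha$ is $q_*$, and $\mathsf{step}$ otherwise. For each transition $\alpha\to\beta$, introduce a separate destructor with the rule
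$$\mathsf{left}_{\alpha,\beta}\big(N_\alpha(N_\beta(x,y,\beta),z,\alpha)\big)\to N_\beta(x,y,\beta),$$
where $x,y,z$ are fresh. For the transition leaving $q_*$, also add
$$\mathsf{right}\big(\mathsf{fork}(z,N_\beta(x,y,\beta),\alpha)\big)\to N_\beta(x,y,\beta).$$
Finally add $\mathsf{bit}(\mathsf{fork}(b,y,z))\to b$ for $b=0,1$. The rules decrease size and have no overlaps, so they form a theory.

Suppose that $C$ has printed all its symbols by step $T_0\ge1$.

▷ *Odd case.* Along a $\rhd$-chain of length at most $n$, the third arguments form a computation of the two-stack machine. Its initial configuration is arbitrary, but between two visits to $q_*$ it performs a complete phase, with parameter at most $n$. Successive parameters increase, and they double from $T_0$ on.

An $n$-readable path thus contains at most $k=T_0+\log_2n+1$ fork letters, and all its other letters are $(\mathsf{step},1)$. In any one term, at most $2^k$ positions of each depth have such a path. Hence $w(n)\le(n+1)2^k=O(n^2)$.

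▷ *Even case.* From $q_*(0,\mathsf s^{T_0}(0))$, the first $m$ phases take polynomially many steps in $m$. Unfold this computation into a tree, storing each configuration in the third argument of its node. Continue in both of the first two children of a fork. At a step node, continue in the first child and put $0$ in the second. After $m$ phases, put $F(p)$ in the first argument of the fork at address $p$, and $0$ in the second.

The term $\mathsf{get}_i^b$ applies the left or right destructor for $q_*$, according to $b$, followed by the left destructors for the rest of phase $i$. For $i=m$ it then applies $\mathsf{bit}$. These terms are computable in polynomial time and give random access. ∎

*Proof of Theorem 3.7.* Write $L_C$ for the TraceEq problem of $\mathcal T_C$.

Given a machine $M$, let $C$ print one symbol if $M$ halts, and none otherwise. By Lemma 6.1 and Theorem 3.4, $L_C$ is $\Pi_2$ complete in the first case and coNEXP complete in the second. As these classes are assumed different, both undecidability claims follow.

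For the intermediate theory, fix a coNEXP-complete language $K$. Let $(E_i)_{i\ge0}$ enumerate the $\Pi_2$ languages by clocked machines, and let $(g_i)_{i\ge0}$ enumerate the polynomial-time functions. By Theorem 2.1, $L_C$ is decidable uniformly in $C$.

By Kleene's recursion theorem, there is a machine $C$ that obtains its own description and runs the following stages, printing one symbol at the end of each.

- Stage $2i$ searches for a string on which $L_C$ and $E_i$ disagree.
- Stage $2i+1$ searches for a string $x$ on which the statements $x\in K$ and $g_i(x)\in L_C$ disagree.

If $C$ stays in stage $2i$ forever, then $L_C=E_i\in\Pi_2$. It has printed an even number of symbols, so $L_C$ is also coNEXP hard, a contradiction.

If $C$ stays in stage $2i+1$ forever, then $g_i$ reduces $K$ to $L_C$. It has printed an odd number of symbols, so $L_C\in\Pi_2$, again a contradiction.

Every stage therefore ends, and $L_C$ is neither in $\Pi_2$ nor coNEXP hard. ∎

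## 7 Conclusion and future work

For bounded processes and constructor-destructor subterm convergent theories, the two families of equivalences are hard for different reasons. Simulations are coNEXP hard as soon as messages can encode binary words, because the game itself gives access to their letters. For trace equivalence the process must read the attacker's messages, and attack size is bounded in terms of how much it can read.

Several questions remain. Our coNEXP lower bound for traces uses else branches, and all our reductions use private channels, so the classification may change without these features. It would also be useful to find larger syntactic classes than container theories on which trace equivalence has a decidable dichotomy.

## Appendix A. Proofs on static equivalence

For a set $K$ of messages, $\langle K\rangle$ denotes the closure of $K\cup\mathcal F_0$ under constructors. A subterm of an element of $\langle K\rangle$ lies in $\langle K\rangle$ or is a subterm of an element of $K$.

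### A.1 Proof of Lemma 2.2

We decide whether there is a morphism from $\Phi$ to $\Psi$. Static equivalence is then checked by doing so in both directions.

**Saturation.** Let $S$ consist of the subterms of $\Phi$, the elements of $G$, and $0$. Initialise $K\subseteq S$ with the frame entries and the constants of $S$. Repeatedly add any element of $S$ that is

- a constructor applied to elements of $K$; or
- the result $r\gamma$ of a rule, where $\gamma$ takes values in $S$ and all $\ell_i\gamma$ lie in $\langle K\rangle$.

Since the theory is fixed, this takes polynomial time. At the end, $K=S\cap\langle K\rangle$. Record a recipe $\xi_t$ for each $t\in K$, with $\xi_a=a$ for all constants $a$. On the remaining elements of $\langle K\rangle$, put $\xi_{f(t_1,\dots,t_k)}=f(\xi_{t_1},\dots,\xi_{t_k})$.

Consider any rule instance with all $\ell_i\gamma\in\langle K\rangle$. Call a variable $x$ *large* if $x\gamma\notin S$. If a subterm $s$ of some $\ell_i$ contains a large variable, then $s\gamma\in\langle K\rangle\setminus S$, so its children lie in $\langle K\rangle$. Consequently the arguments remain in $\langle K\rangle$ when large variables are reassigned to constants.

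If $r\gamma\notin S$, it lies in $\langle K\rangle$. If $r\gamma\in S$, then $r$ contains no large variable, and reassigning those variables to $0$ shows that $r\gamma$ was added to $K$. Hence $\langle K\rangle=\mathrm{Ded}(\Phi)$, which proves the second claim of the lemma.

**A polynomial set of tests.** Take a fresh constant $c_x$ for each variable $x$ of $\mathcal R$. The following tests hold in $\Phi$:

- $\xi_t=\xi_t$ for $t\in K$, and $\mathsf{ax}_i=\xi_{\Phi(\mathsf{ax}_i)}$ for each $i$;
- $f(\xi_{t_1},\dots,\xi_{t_k})=\xi_{f(t_1,\dots,t_k)}$, whenever all these messages lie in $K$;
- $g(\xi_{\ell_1\gamma},\dots,\xi_{\ell_k\gamma})=\xi_{r\gamma}$, for each rule and each $\gamma$ with values in $S$ or among the $c_x$, whenever all $\ell_i\gamma$ are deducible.

Suppose they also hold in $\Psi$. Let $h(t)$ be the value of $\xi_t$ in $\Psi$. The first two families show that $h$ is defined, maps the frame entries correctly, and commutes with constructors.

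Now take any rule instance $\gamma$ with deducible arguments not containing the $c_x$. Let $\gamma_0$ reassign each large variable $x$ to $c_x$. The destructor test for $\gamma$ is obtained from the listed test for $\gamma_0$ by replacing each $c_x$ with $\xi_{x\gamma}$. It holds in $\Psi$ by the instantiation property. Thus $h$ also commutes with destructors.

A morphism therefore exists exactly when these polynomially many tests hold in $\Psi$. Each can be evaluated in polynomial time on DAGs. ∎

### A.2 Proof of Lemma 4.3

Write $\delta=\delta_u$, $\Theta'=\delta\Theta$ and $\Psi'=\delta_v\Psi$. Over $\Theta$ we consider only recipes and messages without $c$. By symmetry, it suffices to construct a morphism from $\Theta$ to $\Psi$.

**Erasure preserves deducibility.** Let $V$ witness that $u$ is erasable from $\Theta$. Let $B_i$ be the set of $b\in V$ that are subterms of $\Theta_i$ and satisfy
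$$b\in\mathrm{Ded}(\Theta_i)\quad\text{and}\quad\delta b\in\mathrm{Ded}(\Theta'_i).$$
Put $K_i=\langle B_i\rangle$. Since $\delta f(t_1,\dots,t_k)$ is either $c$ or $f(\delta t_1,\dots,\delta t_k)$, we have $\delta(K_i)\subseteq\mathrm{Ded}(\Theta'_i)$. Moreover, for every pattern $s$,
$$s\gamma\in K_i\ \Longrightarrow\ s(\delta\gamma)\in\mathrm{Ded}(\Theta'_i).\tag{2}$$

We prove (2) by induction on $s$. If $s$ is a variable or a constant, or if $s\gamma\in B_i$, then $s(\delta\gamma)=\delta(s\gamma)$ by (1). Otherwise the children of $s\gamma$ lie in $K_i$, and we apply the induction hypothesis to the children of $s$.

We next show $K_i=\mathrm{Ded}(\Theta_i)$ by induction on $i$. For $i=0$, both sets consist of the name-free messages. For $i>0$, erasability and induction show that every subterm of $\Theta_i$ outside $V$ lies in $K_{i-1}\subseteq K_i$. Frame entries in $V$ lie in $B_i$. So $K_i$ contains all frame entries, and it remains to prove closure under destructors.

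Suppose all arguments $\ell_k\gamma$ of a rule lie in $K_i$, but $r\gamma\notin K_i$. Then $r$ is not ground, and $r\gamma$ is a subterm of an element of $B_i$, hence of $\Theta_i$. It must therefore lie in $V$. It is deducible from $\Theta_i$. By (1) and (2), $\delta(r\gamma)=r(\delta\gamma)$ is deducible from $\Theta'_i$. Thus $r\gamma\in B_i$, a contradiction.

**The morphism.** Let $\theta'$ be the morphism from $\Theta'$ to $\Psi'$, and put
$$h'=\iota_v\circ\theta',\qquad h=h'\circ\delta .$$
By the first part, $h$ is defined on $\mathrm{Ded}(\Theta)$. It fixes constants other than $c$ and sends $\Theta(\mathsf{ax}_i)$ to $\Psi(\mathsf{ax}_i)$. By the instantiation property, $h'$ commutes with all successful applications. Hence $h$ commutes with every constructor application whose result is not $u$.

For the remaining one, write $\nu=f(\nu_1,\dots,\nu_k)$, $u=f(u_1,\dots,u_k)$ and $v=f(v_1,\dots,v_k)$. Since $\Theta'_j=\Theta_j$ and $\Psi'_j=\Psi_j$, the recipe $\nu_i$ shows that $\theta'(u_i)=v_i$. As $\delta u_i=u_i$, we get $h(u_i)=v_i$. Also $h(u)=\iota_v(c)=v$. So $h$ commutes with all constructors.

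The induction used for (2) now gives
$$h'(s(\delta\gamma))=h(s\gamma)$$
for every pattern $s$ with $s\gamma\in\mathrm{Ded}(\Theta)$. Finally, consider a rule instance with deducible arguments. By (2), all arguments in
$$g(\ell_1(\delta\gamma),\dots,\ell_k(\delta\gamma))\to r(\delta\gamma)$$
are deducible from $\Theta'$. Applying $h'$ shows that $g(h(\ell_1\gamma),\dots,h(\ell_k\gamma))$ evaluates to $h(r\gamma)$. Thus $h$ is a morphism. ∎
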